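# Learning from One Label per Class by Exploiting One-vs-All Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Dick and Mansour proposed that the existence of an accurate output code can take the place of labeled data. Their algorithms need a number of unlabeled examples exponential in the dimension. We show that the one-vs-all code also removes a computational barrier. Suppose that $L$ classes in $\mathbb R^d$ are Gaussian, with arbitrary unknown means, covariances and weights, and that some linear one-vs-all classifier has error at most $(\epsilon/L)^{c}$ for an absolute constant $c$. We learn a classifier of error $\epsilon$ from $L$ labels, using $d^{O(\log(L/\epsilon))}$ unlabeled examples and time. Earlier algorithms that cover this case have an exponent at least linear in $L$. For classes that are only pairwise separable, statistical query algorithms cannot avoid a linear exponent. We prove that under one-vs-all separability they still need an exponent of order $\log L$. Our algorithm extends to a nonparametric family of classes, to error correcting codes with a margin, and to noisy labels.

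## 1 Introduction

**Motivation:** Output codes reduce a problem with $L$ classes to several binary problems. Balcan, Dick and Mansour [4] observed that the success of such a reduction is a strong geometric hypothesis, and that it can be used to save labels. For example, they learn from $L$ labels when the classes are disjoint caps of the unit ball. Their algorithms estimate the density locally, so the unlabeled sample must be exponentially large in the dimension. They ask for conditions under which far fewer examples suffice.

There is a known obstacle even for Gaussian classes. The *parallel pancakes* of Diakonikolas, Kane and Stewart [15] are $L$ thin Gaussians stacked along a hidden direction. Any two are separated by a hyperplane, yet statistical query algorithms need complexity $d^{\Omega(L)}$ to find that direction from unlabeled data. However, as [4] points out, a linear one-vs-all classifier cannot exist if three classes are collinear. We ask whether one-vs-all separability only rules out this example, or removes the barrier altogether.

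**Overview:** Take the hyperplane that separates a class from the others and slide it to the far side of that class. Almost no data lie beyond it. This gives an affine function $g$ that is positive on almost all the data, close to $1$ on the chosen class, and at least $2$ on the other classes.

Positivity can be checked without labels, and it has a useful consequence. A Gaussian with mean $b$ that is negative with probability at most $\eta$ has standard deviation $O(b/\sqrt{\log(1/\eta)})$. So an affine function that is positive on the data has small relative variation on *every* class. Two points at which it takes very different values are therefore unlikely to share a label. We show that this reasoning needs only $O(\log(1/\eta))$ moments and remains valid for a semidefinite relaxation.

A second difficulty is that the classes may live at arbitrarily different scales. To handle it, we maintain a graph of pairs that might share a label and repeatedly solve the relaxation on the common neighborhood of three random points.

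**Our results:** None of our guarantees involves a condition number, a minimum class weight, or a relation between the covariances of different classes.

**One-vs-all:** Theorem 1 gives the result stated in the abstract. For Gaussians, its hypothesis holds if each of the $L$ hyperplanes is a large enough multiple of $\sqrt{\log(L/\epsilon)}$ standard deviations away from each class mean. The theorem also covers affine images of Gaussian-smoothed subgaussian distributions, even after their densities are changed by a bounded factor. It follows from Theorem 2, which recovers any one such class that is linearly separable from the remaining data, whatever the distribution of the remaining data.

**Error correcting output codes:** The same algorithm handles any code whose scores have a margin relative to their range (Theorem 3). If up to $\beta$ bits may fail on each example, Hamming distance $2\beta+1$ is enough.

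**A lower bound:** Statistical query algorithms need complexity $d^{\Omega(\log L)}$ to cluster one-vs-all separable Gaussians (Theorem 4). For $\epsilon\ge 1/\mathrm{poly}(L)$, this matches the exponent of Theorem 1 up to a constant factor.

**Agnostic setting:** If labels are corrupted with probability $\nu$, then $\tilde O(L/\epsilon^2)$ labels give error $\nu+O(\epsilon)$ (Theorem 5).

## 2 Related Work

The learning model and the idea of exploiting an output code come from [4]. Our distributional assumptions are incomparable with the ones made there. Their one-vs-all classes are nearly uniform on caps of a known ball. Ours have Gaussian tails and unknown, unrelated shapes. Margins for output codes were studied by Allwein, Schapire and Singer [1].

Separated Gaussians with arbitrary covariances can be clustered by the algorithms of Bakshi and Kothari [3] and Diakonikolas, Hopkins, Kane and Karmalkar [10]. The exponent of $d$ in these algorithms is at least linear in $L$. The pancakes give statistical query [15] and cryptographic [7] evidence that the general problem is hard.

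Faster algorithms are known in special cases.

- Several algorithms apply when the means are far apart relative to the *largest* standard deviation of any component in any direction [16, 18, 20, 21].
- Brubaker and Vempala [6] assume that the components have small overlap in every direction of some $(L-1)$-dimensional subspace.
- Buhai and Steurer [8] assume a common covariance and weights at least $w$. They separate a pair of components in time $d^{O(\log(1/w))}$.
- Anderson, Bafna, Buhai, Kothari and Steurer [2] fully cluster such mixtures in time $d^{O(\log^2(1/w))}f(1/w)$, and centered mixtures in time $d^{O(1)}f(1/w)$. Their function $f$ is triply exponential.

For a single Gaussian of weight $w$ among arbitrary other data, the list-decoding algorithm of Ivkov and Kothari [19] takes time $d^{\mathrm{poly}(1/w)}$. Theorem 2 makes the exponent logarithmic when the other data lie behind a hyperplane. Bauman and Bauman [5] recover a linearly separable class by linear programming when its mean is given. Cao and Vempala [9] find an empty band in an affine image of a log-concave product distribution.

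We borrow several techniques. Bounding the variances of components through moments of logarithmic order is an idea of [8]; our certificate is one-sided and applies to each class separately. Relaxations that may discard a few sample points appear in [18, 20]. Passing to a random common neighborhood is dependent random choice [17]. The lower bound uses the framework of [15], with moments matched by linear programming duality as in [14]. Quasi-polynomial lower bounds for other families of mixtures appear in [13, 14].

## 3 Preliminaries

Examples $(X,\ell)\in\mathbb R^d\times[L]$ are drawn from a distribution $P$, where $d,L\ge2$. Class $i$ has weight $w_i$ and conditional distribution $P_i$. The learner draws unlabeled points and may ask for their labels. The error of a classifier $\hat f$ is $P(\hat f(X)\ne\ell)$. As is customary, we ignore numerical precision and count solving a semidefinite program as taking time polynomial in its size.

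**Definition 1.** Let $\kappa,M\ge1$. Class $i$ is *$(\kappa,M)$-regular* if $P_i$ is the law of $\mu_i+A_iZ$, where $\mu_i\in\mathbb R^d$ and $A_i\in\mathbb R^{d\times d}$ are arbitrary, and the density of $Z$ is between $1/M$ and $M$ times that of $G+Y$. Here $G\sim N(0,I)$, the vector $Y$ is independent of $G$, and $\mathbb E e^{\langle u,G+Y\rangle}\le e^{\kappa^2|u|^2/2}$ for all $u$. The laws of $Z$ and $Y$ may depend on $i$.

Every Gaussian is $(1,1)$-regular. In general $Y$ is centered with covariance at most $\kappa^2I$, and $M$ plays the role of the density bounds in [4]. Some condition like the Gaussian summand is needed. If two classes are the halves of one Gaussian, unlabeled data say nothing about their boundary.

For $h(x)=\langle v,x\rangle+v_0$, put $\sigma_i(h)=|A_i^\top v|$. A regular class satisfies
$$P_i\big(|h-h(\mu_i)|\ge s\big)\le 2M\exp\big(-s^2/(2\kappa^2\sigma_i(h)^2)\big)\qquad(s>0).\tag{1}$$
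The Gaussian summand gives a converse.

**Lemma 1.** *If class $i$ is regular, $r\ge\kappa$, and $P_i(h\le0)\le e^{-10r^2}/M$, then $h(\mu_i)>0$ and $h(\mu_i)\ge r\sigma_i(h)$.*

*Proof.* Let $u=A_i^\top v$. The case $u=0$ is immediate. Otherwise, suppose that $h(\mu_i)<r|u|$. By Chebyshev's inequality, $\langle u,Y\rangle\le2\kappa|u|$ with probability at least $3/4$. Independently, $\langle u,G\rangle\le-3r|u|$ with probability at least $e^{-9r^2}$. Hence $P_i(h\le0)\ge\frac{3}{4M}e^{-9r^2}$, a contradiction. ∎

For polynomials, $p\preceq q$ means that $q-p$ is a sum of squares. A linear functional $\tilde E$ on polynomials of degree at most $2D$ is *positive* if it is nonnegative on squares. It is a *pseudo-expectation* if also $\tilde E[1]=1$. For functionals, $\tilde E\preceq\tilde E'$ means that $\tilde E'-\tilde E$ is positive. We use the following facts, where $\tilde E$ is positive and $K$ is even.

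* **(S1)** $\tilde E[pq]^2\le\tilde E[p^2]\,\tilde E[q^2]$ for $p,q$ of degree at most $D$.
* **(S2)** $(p+q)^K\preceq2^{K-1}(p^K+q^K)$, because nonnegative binary forms are sums of squares. Also, $0\preceq p\preceq p'$ and $0\preceq q\preceq q'$ imply $pq\preceq p'q'$.
* **(S3)** Let $p,q\succeq0$ have degree at most $2$, and put $e_k=\tilde E[p^kq^{D-k}]$. Then $e_k^2\le e_{k-1}e_{k+1}$ for $0<k<D$, since $\tilde E[p^{k-1}q^{D-k-1}(p+sq)^2]\ge0$ for all real $s$. So if some $e_k$ with $0<k<D$ is positive, then all are positive and the ratios $e_{k+1}/e_k$ are nondecreasing.
* **(S4)** There is an absolute constant $c_0\ge1$ such that $\mathbb E\langle u,G+Y\rangle^K\preceq(c_0\kappa^2K)^{K/2}|u|^K$ for $G+Y$ as in Definition 1. This is the theorem of Diakonikolas, Hopkins, Pensia and Tiegel [11, Theorem 1.6], which holds for all subgaussian vectors. For Gaussians it is immediate.

## 4 One-Versus-All with Arbitrary Covariances

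We use the one-vs-all condition of [4], in which all $L$ binary predictions must be correct, and allow it to fail with a small probability $\eta_0$.

**Assumption 1.** There are affine functions $h_1,\dots,h_L$ such that, with probability at least $1-\eta_0$, we have $h_\ell(X)>0$ and $h_i(X)\le0$ for all $i\ne\ell$.

**Assumption 2.** Every class of weight greater than $\eta_0$ is $(\kappa,M)$-regular.

**Theorem 1.** *There is an absolute constant $c$ such that the following holds for all $\epsilon\in(0,1)$. Suppose Assumptions 1 and 2 hold with $\eta_0\le(\epsilon/(LM))^{c\kappa^4}$. Given $L,\epsilon,\kappa,M$, Algorithm 2 below uses $d^{O(\kappa^2\log(LM/\epsilon))}$ unlabeled examples and time, and asks for at most $L$ labels. With probability at least $1-\epsilon$, it outputs a classifier of error at most $\epsilon$, which can be evaluated within the same time bound.*

We first prove a more general result about recovering a single class. It has parameters $\xi\in(0,1/100]$ and $\Delta\in(0,1]$, and we assume $M\le1/\xi$. Put
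$$\theta=\xi^{21},\qquad\zeta=\xi^{59},\qquad\rho=\xi^{82},\qquad R=\lceil\xi^{-90}\rceil .$$
Let $K$ be the least even integer with $2^{-K}\le\xi^{200}$. Let $D$ be the least even integer with $D\ge c_1\kappa^2K/\Delta^2$, where $c_1$ is a sufficiently large absolute constant. Finally, put $\eta=e^{-11D}$. Thus $D=O(\kappa^2\Delta^{-2}\log(1/\xi))$ and $\eta\le\rho\le\zeta$.

**Definition 2.** A class is *heavy* if it is $(\kappa,M)$-regular and has weight at least $\xi$. A heavy class $i$ is *exposed* if there are $m\le1/\xi$ affine functions $g_1,\dots,g_m$ such that

1. $g_k(\mu_i)=1$ and $P(g_k\le0)\le\eta$ for every $k$;
2. $P\big(\ell\ne i\text{ and }\max_k|g_k(X)-1|<\Delta\big)\le\eta$.

Since $\eta/\xi\le e^{-10D}/M$, Lemma 1 shows that for every heavy class $i$ and affine function $h$,
$$P(h\le0)\le\eta\quad\Longrightarrow\quad h(\mu_i)\ge\sqrt D\,\sigma_i(h).\tag{2}$$

In the algorithm, the coefficients $(v,v_0)$ of $h(x)=\langle v,x\rangle+v_0$ are indeterminates. Let $f_j$ be quadratic polynomials in them. We say that $\tilde E$ *satisfies all but $s$ of the inequalities $f_j\ge0$* if there are functionals $\tilde E_j$ with
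$$0\preceq\tilde E_j\preceq\tilde E,\qquad\sum_j\tilde E_j\preceq s\tilde E,\qquad(\tilde E-\tilde E_j)[f_jq^2]\ge0\ \text{ whenever }\deg q\le D-1 .$$
These are semidefinite constraints. Evaluation at an actual $h$ that violates at most $s$ of the inequalities meets them: take $\tilde E_j=\tilde E$ for the violated ones and $\tilde E_j=0$ for the rest.

> **Algorithm 1: Link deletion.**
>
> Start with every two points of $\mathbb R^d$ *linked*, written $x\sim x'$. Repeat $R$ times:
>
> 1. Draw three unlabeled *seeds*. Let $S$ be the set of points linked to all three. Call a pair *live* if it is linked and both of its points are in $S$.
> 2. Draw $n=d^{O(D)}$ fresh pairs $(x_j,x_j')$ of independent unlabeled points.
> 3. Consider the pseudo-expectations $\tilde E$ of degree $2D$ that satisfy
>    - (a) all but $3\eta n$ of the inequalities $h(x_j)h(x_j')\ge0$, and
>    - (b) all but $3\zeta n$ of the inequalities $1-h(x_j)^2\ge0$ with $x_j\in S$.
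>
>    Write $p(z)=(6/\Delta)^K\,\tilde E\langle v,z\rangle^K$. Choose $\tilde E$ to maximize $\frac1n\sum_{j\text{ live}}\min\{1,p(x_j-x_j')\}$ up to an additive error $\rho$.
> 4. Unlink every live pair $(x,x')\in\mathbb R^d\times\mathbb R^d$ with $p(x-x')\ge\rho$.

Step 3 is a semidefinite program of size $d^{O(D)}$, and evaluation at $h=0$ is feasible. We store the relation by recording the seeds and the polynomial $p$ of each round. To decide whether $x\sim x'$, we replay the rounds on $x$, $x'$ and the $3R$ seeds.

**Theorem 2.** *For any distribution $P$, Algorithm 1 uses $d^{O(\kappa^2\Delta^{-2}\log(1/\xi))}$ unlabeled examples and time. With probability at least $1-\xi$, the final relation satisfies the following for every exposed class $i$:*
$$(P_i\times P_i)(X\not\sim X')\le\xi,\qquad(P_i\times P)(X\sim X',\ \ell'\ne i)\le\xi .\tag{3}$$

The other classes need not be regular. We show that no round removes many links inside a heavy class, and that rounds keep removing links until the second inequality holds.

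**Typical samples:** Fix a round, and condition on everything up to and including its seeds. For a heavy class $i$, the law of $Z$ dominates $1/M$ times the law of $G+Y$. We may therefore generate the sample so that each point of class $i$ is *ideal* with probability $1/M$, meaning that it is produced as $\mu_i+A_i(G+Y)$ from fresh $G$ and $Y$. Let $T_i$ be the set of $j$ for which $x_j$ and $x_j'$ are both ideal points of class $i$.

When the class is fixed, we write
$$b=h(\mu_i),\qquad u=A_i^\top v,\qquad\sigma^2=|u|^2 .$$
Then $b$ and $u$ are linear in the indeterminates, and $h(\mu_i+A_iZ)=b+\langle u,Z\rangle$. For $j\in T_i$, let $W_j=(G_j-G_j')/\sqrt2$ and
$$F_j=\frac{(b+\langle u,Z_j\rangle)\,(b+\langle u,Z'_j\rangle)\,\langle u,W_j\rangle^{D-2}}{(D-3)!!}.$$
For a polynomial in $(b,u)$, let $\|\cdot\|_1$ be the sum of the absolute values of its coefficients. Put $\Lambda=(16c_0\kappa^2K)^{K/2}$. An average of squares is a sum of squares, so (S4) gives
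$$\mathbb E\langle u,Z\rangle^K\preceq M\,\mathbb E\langle u,G+Y\rangle^K\preceq\tfrac12\Lambda\sigma^K.\tag{4}$$

We call the sample *typical* if the following hold.

* **(T1)** Each of the following events has empirical frequency within $\eta$ of its probability:
  - the events $\Omega\cap\{q(x,x')\ge0\}$ and $\Omega\cap\{q(x,x')>0\}$, where $\deg q\le K$ and $\Omega$ is the set of all pairs, of pairs with $x\in S$, or of live pairs;
  - for each heavy $i$, the events "$x\in S$ and $x$ has label $i$" and "both points are ideal points of class $i$".
* **(T2)** For each heavy $i$, the averages of $\sigma^DF_j$ and of $F_j^2$ over $T_i$ are within $D^{-2}$ of their expectations in $\|\cdot\|_1$.
* **(T3)** For each heavy $i$, $\frac1n\sum_{j:\,\ell_j=i}\langle u,Z_j\rangle^K\preceq\Lambda\sigma^K$, where $\ell_j$ is the label of $x_j$.

**Lemma 2.** *For a suitable $n=d^{O(D)}$, the sample is typical with probability at least $1-\xi/(2R)$.*

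The proof is in the appendix.

**Links inside a class survive:** The next lemma is the main step. It shows that a version of (2) holds for the relaxation.

**Lemma 3.** *Suppose the sample is typical and $\tilde E$ satisfies (a). Then for every heavy class,*
$$\tilde E[b^K\sigma^{2D-K}]\ge(D/8)^{K/2}\,\tilde E[\sigma^{2D}].$$

*Proof.* Let $e_k=\tilde E[b^{2k}\sigma^{2D-2k}]$. There is nothing to prove if $e_0=0$. Otherwise, rescale $\tilde E$ so that $e_0=1$, which preserves (a). By (S3) it suffices to show that $e_2\ge(D/8)^2$. Suppose not. Then also $e_1\le D/8$.

We first bound the effect of sampling errors. A monomial in $(b,u)$ of degree $2D$, with degree at most $4$ in $b$, is a product of two monomials of degree $D$, each with degree at most $2$ in $b$. The square of each factor is $\preceq b^{2k}\sigma^{2D-2k}$ for some $k\le2$. By (S1), the value of $\tilde E$ on the monomial is at most $D^2$ in absolute value. So after applying $\tilde E$, each average in (T2) is within $1$ of its expectation.

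Next we compute these expectations. Drop the index $j$ and let $V=(G+G')/\sqrt2$, so that $V$ and $W$ are independent standard Gaussians. Averaging over $Y$ and $Y'$ turns $h(x)h(x')$ into
$$(b+\langle u,G\rangle)(b+\langle u,G'\rangle)=\big(b+\langle u,V\rangle/\sqrt2\big)^2-\langle u,W\rangle^2/2 .$$
Since $\mathbb E\langle u,W\rangle^{2k}=(2k-1)!!\,\sigma^{2k}$, we obtain
$$\mathbb EF=b^2\sigma^{D-2}-\tfrac{D-2}2\,\sigma^D .$$
Consequently
$$\frac1{|T_i|}\sum_{j\in T_i}\tilde E[\sigma^DF_j]\le\frac D8-\frac{D-2}2+1\le-1.\tag{5}$$

For the second moment, the averages of $h(x)^2$ over $Y$ and of $h(x')^2$ over $Y'$ are both $\preceq2b^2+2\langle u,V\rangle^2+2\langle u,W\rangle^2+\kappa^2\sigma^2$. Their product is therefore
$$\preceq16b^4+16\langle u,V\rangle^4+16\langle u,W\rangle^4+4\kappa^4\sigma^4 .$$
Multiply by $\langle u,W\rangle^{2D-4}$ and average over $V$ and $W$. This gives
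$$\tilde E[\mathbb EF^2]\le\frac{(2D-5)!!}{((D-3)!!)^2}\,\big(16e_2+48+64D^2+4\kappa^4\big).$$
With $k=D-2$, the fraction equals $\binom{2k}k/\binom k{k/2}\le4^{D-2}$. Since $\kappa^2\le D$, the bracket is at most $70D^2$. Hence
$$\frac1{|T_i|}\sum_{j\in T_i}\tilde E[F_j^2]\le6D^24^D.\tag{6}$$

Now let $\tilde E_j$ be the functionals given by (a). The polynomial $\sigma^DF_j$ is $h(x_j)h(x_j')$ times a sum of squares of degree $2D-2$, so $\tilde E[\sigma^DF_j]\ge\tilde E_j[\sigma^DF_j]$. Using (5), (S1) and (6), with all sums over $T_i$,
$$|T_i|\le-\sum_j\tilde E_j[\sigma^DF_j]\le\Big(\sum_j\tilde E_j[\sigma^{2D}]\Big)^{1/2}\Big(\sum_j\tilde E[F_j^2]\Big)^{1/2}\le\big(3\eta n\cdot6D^24^D|T_i|\big)^{1/2}.$$
Thus $|T_i|/n\le18D^24^De^{-11D}$. But (T1) gives $|T_i|/n\ge(w_i/M)^2-\eta\ge\xi^4/2\ge e^{-D}$, a contradiction. ∎

Constraint (b) now converts this relative bound into an absolute one.

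**Lemma 4.** *In a round with a typical sample, the unlinked pairs have $(P_i\times P_i)$-measure at most $25\xi^{116}$, for every heavy class $i$.*

*Proof.* Only pairs in $S\times S$ are unlinked. If $w_iP_i(S)<5\zeta$, these have measure at most $(5\zeta/\xi)^2=25\xi^{116}$.

Otherwise, (T1) shows that $J=\{j:x_j\in S,\ \ell_j=i\}$ has at least $4\zeta n$ elements. The functionals given by (b) then satisfy $\sum_{j\in J}(\tilde E-\tilde E_j)\succeq\zeta n\tilde E$. For $j\in J$, (S2) gives $b^K\preceq2^K(h(x_j)^K+\langle u,Z_j\rangle^K)$. Also, $1-h(x_j)^K$ is $1-h(x_j)^2$ times a sum of squares of degree $K-2$. Therefore
$$\begin{aligned}\zeta n\,\tilde E[b^K\sigma^{2D-K}]&\le\sum_{j\in J}(\tilde E-\tilde E_j)[b^K\sigma^{2D-K}]\\&\le2^K\sum_{j\in J}(\tilde E-\tilde E_j)\big[(1+\langle u,Z_j\rangle^K)\,\sigma^{2D-K}\big]\\&\le2^Kn\big(\tilde E[\sigma^{2D-K}]+\Lambda\tilde E[\sigma^{2D}]\big),\end{aligned}$$
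where the last step uses $\tilde E_j\succeq0$ and (T3). By Lemma 3 and $\zeta\ge2^{-K}$,
$$(D/128)^{K/2}\,\tilde E[\sigma^{2D}]\le\tilde E[\sigma^{2D-K}]+\Lambda\tilde E[\sigma^{2D}].$$
For large $c_1$ we have $\Lambda\le(D/512)^{K/2}$, so $\tilde E[\sigma^{2D}]\le(512/D)^{K/2}\tilde E[\sigma^{2D-K}]$. Apply (S3) with $p=\sigma^2$ and $q=1$, and recall that $\tilde E[1]=1$. This yields
$$\tilde E[\sigma^K]\le(512/D)^{K/2}.$$
For independent $X,X'$ drawn from $P_i$, (S2) and (4) now give
$$\mathbb E\,p(X-X')=(6/\Delta)^K\,\tilde E\big[\mathbb E\langle u,Z-Z'\rangle^K\big]\le(12/\Delta)^K\Lambda\,(512/D)^{K/2}\le2^{-K},$$
again for large $c_1$. By Markov's inequality, the unlinked pairs have measure at most $2^{-K}/\rho\le\xi^{118}$. ∎

Summing over at most $R$ rounds, we see that as long as all samples have been typical,
$$(P_i\times P_i)(X\not\sim X')\le\xi^{25}\quad\text{for every heavy class }i.\tag{7}$$

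**Links between classes are removed:** Call a round *open* if all earlier samples were typical and, at its start, some exposed class violates the second inequality of (3).

**Lemma 5.** *Conditioned on the past, an open round unlinks pairs of total $(P\times P)$-measure at least $20\rho$ with probability at least $\xi^7/2$.*

*Proof.* Let $i$ be an exposed class that violates the inequality, and let $\pi(x)=P_i\{x':x'\sim x\}$. Then $\mathbb E[\pi(X)\mathbf 1_{\ell\ne i}]>\xi$.

*Choosing the seeds.* With probability at least $\xi^3$, all three seeds come from class $i$. Condition on this. A point $x$ then lies in $S$ with probability $\pi(x)^3$. Consider the three properties
$$P(X\in S,\ \ell\ne i)\ge\xi^3/2,\qquad P(X\in S,\ \pi(X)<\theta)\le\zeta/2,\qquad P_i(S^c)\le\theta/4.\tag{8}$$
The first quantity lies in $[0,1]$ and, by Jensen's inequality, has expectation at least $\xi^3$. So the first property holds with probability at least $\xi^3/2$. The second quantity has expectation at most $\theta^3$, and by (7) the third has expectation at most $3\xi^{25}$. By Markov's inequality, these two properties fail with probabilities at most $2\xi^4$ and $12\xi^4$. Removing the conditioning, (8) holds with probability at least $\xi^3(\xi^3/2-14\xi^4)\ge\xi^7$.

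Given the seeds, the sample is typical with probability at least $1/2$. Assume that it is typical and that (8) holds.

*Choosing a function and its scale.* Let $S'=\{x\in S:\pi(x)\ge\theta\}$. By (8) and Definition 2, one of the functions $g=g_k$ satisfies
$$P\big(X\in S',\ |g(X)-1|\ge\Delta\big)\ge\xi\,(\xi^3/2-\zeta/2-\eta)\ge\zeta/2 .$$
Let $r$ be the least real number with $r\ge3$ and $P(X\in S,\ g(X)>r)\le\zeta$. Put $h^*=g/r$, and define
$$B=\begin{cases}\{x\in S':|g(x)-1|\ge\Delta\}&\text{if }r=3,\\ \{x\in S':g(x)\ge r\}&\text{if }r>3.\end{cases}$$
If $r>3$, minimality gives $P(X\in S,\ g(X)\ge r)\ge\zeta$. So $P(B)\ge\zeta/2$ in both cases. In both cases we also have $|h^*(x)-h^*(x')|\ge\Delta/6$ whenever $x'\in B$ and $|g(x)-1|\le\Delta/2$.

By (2), $\sigma_i(g)\le D^{-1/2}$. Hence (1) gives $P_i(|g-1|>\Delta/2)\le2M2^{-K}\le\theta/4$. For each $x'\in B$, the points $x\in S$ with $x\sim x'$ and $|g(x)-1|\le\Delta/2$ therefore have $P_i$-measure at least $\theta-\theta/4-\theta/4$. It follows that the live pairs with $|h^*(x)-h^*(x')|\ge\Delta/6$ have $(P\times P)$-measure at least $\xi\theta\zeta/4\ge25\rho$.

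*The program finds many pairs.* A random pair has $h^*(x)h^*(x')<0$ with probability at most $2\eta$. A random point lies in $S$ and has $h^*(x)^2>1$ with probability at most $\zeta+\eta$. By (T1), evaluation at $h^*$ satisfies (a) and (b), and its objective value is at least $24\rho$.

The solution chosen in Step 3 thus has value at least $23\rho$. Since $\min\{1,p\}\le\rho+\mathbf 1_{p\ge\rho}$, at least $22\rho n$ sample pairs are live and have $p\ge\rho$. One more application of (T1) finishes the proof. ∎

*Proof of Theorem 2.* With probability at least $1-\xi/2$, all samples are typical, and then (7) gives the first inequality of (3). The total measure of unlinked pairs is at most $1$. By Lemma 5, the expected number of open rounds is therefore at most $1/(10\xi^7\rho)=\xi^{-89}/10$.

Links are never restored. So if all samples are typical and the second inequality fails at the end for some exposed class, then all $R$ rounds were open. By Markov's inequality, this has probability at most $\xi/10$. ∎

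**From links to labels:** It remains to choose one representative from each class.

> **Algorithm 2: One label per class.**
>
> 1. Run Algorithm 1, with $\xi$ and $\Delta$ as set in the proof of Theorem 1 or Theorem 3.
> 2. Draw $N=\lceil2L/\epsilon^2\rceil$ fresh points in order. Make a point a *representative* if it is linked to no earlier representative and fewer than $L$ have been chosen.
> 3. Ask for the labels of the representatives.
> 4. Let $\hat f(x)$ be the label of the first representative linked to $x$, or $1$ if there is none.

**Lemma 6.** *Suppose that $\xi\le\epsilon^6/(100L^3)$ and every class of weight at least $\xi$ is exposed. Then $\hat f$ has error at most $\epsilon$ with probability at least $1-\epsilon$.*

*Proof.* Condition on a relation that satisfies (3). Call a pair of examples *wrong* if it is linked with different labels, or unlinked with equal labels. Classes of weight below $\xi$ have total weight at most $L\xi$, so a random pair is wrong with probability at most $3L\xi$.

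Add a test point to the $N$ points of Step 2. It is classified correctly if no pair among these $N+1$ points is wrong and its class occurs among the first $N$. The expected error is therefore at most
$$3N^2L\xi+\sum_iw_i(1-w_i)^N\le3N^2L\xi+\frac L{eN}\le\frac{\epsilon^2}2 .$$
By Markov's inequality and Theorem 2, the failure probability is at most $\epsilon/2+\xi\le\epsilon$. ∎

*Proof of Theorem 1.* Take $\Delta=1$ and $\xi=\epsilon^6/(100L^3M)$. Put $r^2=2\kappa^2\ln(4M/\eta)$, which is $O(\kappa^4\log(1/\xi))$. For large $c$ we have $\eta_0\le\xi^2e^{-10r^2}\le\eta/2$.

Let class $i$ have weight at least $\xi$. It is heavy by Assumption 2, and $P_i(h_i\le0)\le\eta_0/\xi\le e^{-10r^2}/M$. By Lemma 1, $h_i(\mu_i)>0$ and $h_i(\mu_i)\ge r\sigma_i(h_i)$. Define
$$g=2-h_i/h_i(\mu_i).$$
Then $g(\mu_i)=1$, and $P(\ell\ne i,\ g<2)\le\eta_0$ by Assumption 1. By (1), $P_i(g\le0)\le2Me^{-r^2/(2\kappa^2)}=\eta/2$. Hence $P(g\le0)\le\eta$, and class $i$ is exposed with $m=1$. Lemma 6 completes the proof. ∎

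For nondegenerate Gaussian classes we can also recover the components. Apply Theorem 1 with error $\epsilon^2/L$. For every class of weight at least $\epsilon/L$, the distribution of $X$ given $\hat f(X)=i$ is within $O(\epsilon)$ of $P_i$ in total variation. The robust estimator of [12] turns polynomially many samples from such a distribution into a Gaussian within $\tilde O(\epsilon)$ of $P_i$.

## 5 Error Correcting Output Codes

Large Hamming distance alone cannot give a result like Theorem 1. Thresholds between consecutive pancakes form a linear output code, and repeating its columns makes the distance as large as we wish. We therefore ask that most scores have a margin relative to their range.

**Assumption 3.** There are a matrix $C\in\{\pm1\}^{L\times m}$, affine functions $h_1,\dots,h_m$, an integer $\beta\ge0$ and a margin $\gamma\in(0,1]$ such that:

1. distinct rows of $C$ have Hamming distance at least $2\beta+1$;
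2. with probability at least $1-\eta_0$, we have $|h_k(X)|\le1$ for all $k$, and $C_{\ell k}h_k(X)\ge\gamma$ for all but at most $\beta$ indices $k$.

**Theorem 3.** *There is an absolute constant $c$ such that the following holds. Suppose Assumptions 2 and 3 hold with $\eta_0\le(\epsilon/(LMm))^{c\kappa^2/\gamma^2}$. Then Algorithm 2 uses $d^{O(\kappa^2\gamma^{-2}\log(LMm/\epsilon))}$ unlabeled examples and time, asks for at most $L$ labels, and has error at most $\epsilon$ with probability at least $1-\epsilon$. It does not need to know $C$ or $\beta$.*

*Proof.* Take $\Delta=\gamma/3$ and $\xi=\epsilon^6/(100L^3Mm)$. For large $c$ we have $\eta_0\le\eta$. Let class $i$ have weight at least $\xi$, so that it is heavy.

Applying (2) to $2+h_k$ and $2-h_k$ and adding gives $\sigma_i(h_k)\le2/\sqrt D$. By (1),
$$P_i\big(|h_k-h_k(\mu_i)|>\gamma/2\big)\le2M2^{-K}\le1/(4m).$$
So some example $(x_0,i)$ satisfies the event in part 2 of Assumption 3 and has $|h_k(x_0)-h_k(\mu_i)|\le\gamma/2$ for all $k$. In particular, $|h_k(\mu_i)|\le3/2$. The functions $g_k=(2+h_k)/(2+h_k(\mu_i))$ then satisfy part 1 of Definition 2.

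Now let $(x,\ell)$ satisfy the same event, with $\ell\ne i$. Rows $i$ and $\ell$ differ in some coordinate $k$ at which both $x$ and $x_0$ have margin $\gamma$. Then $|h_k(x)-h_k(\mu_i)|\ge3\gamma/2$, so $|g_k(x)-1|\ge3\gamma/7\ge\Delta$. Class $i$ is therefore exposed, and Lemma 6 applies. ∎

## 6 A Statistical Query Lower Bound

A statistical query of tolerance $\tau$ is a function $\phi:\mathbb R^d\to[-1,1]$. The oracle answers with any number within $\tau$ of $\mathbb E\phi(X)$. We consider algorithms that first partition the space using unlabeled data and then label the cells, as ours does. Algorithm 1 works directly with samples, so the following theorem is evidence that its exponent is optimal and not an unconditional lower bound.

**Theorem 4.** *There is an absolute constant $c$ such that the following holds for every integer $t\ge16$, every $\eta_0\in(0,1)$, and every $d\ge(t\ln(e/\eta_0))^c$. Consider an algorithm that makes at most $d^{t/16}$ queries of tolerance $d^{-t/16}$ and outputs a partition of $\mathbb R^d$ into at most $d^{t/16}$ cells. There are a mixture of at most $c^t$ Gaussian classes satisfying Assumption 1, and a valid oracle, for which with probability at least $1/2$ every labeling of the cells has error greater than $1/10$.*

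*Proof.* We construct a separable mixture in $k=Bt$ dimensions that matches $t$ Gaussian moments, and hide it in a random subspace. Here $B$ is a large integer constant.

*The mixture.* Let $q$ be a polynomial of degree at most $t$ with mean $0$ and variance $1$ under $N(0,I_k)$. Gaussian hypercontractivity [22] gives $\mathbb Eq^4\le9^t$. By Hölder's inequality $\mathbb E|q|\ge3^{-t}$, and so $\Pr(q>0)\ge(\mathbb E|q|/2)^2\ge9^{-t}/4$.

Polynomials of degree at most $t$ form a space of dimension at most $(e(B+1))^t$. Draw $L=O(81^t(e(B+1))^t)$ standard Gaussian points $a_1,\dots,a_L$. By the VC theorem [23], with probability at least $0.9$ every such $q$ is positive at some $a_i$. Since $\ln L=O(t\ln B)$, for large $B$ we have $L\le e^k$. Gaussian concentration and a union bound also give, with probability at least $0.9$,
$$0.9\sqrt k\le|a_i|\le1.1\sqrt k,\qquad|\langle a_i,a_j\rangle|\le k/4\quad(i\ne j).$$
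Fix points with both properties. No mean-zero polynomial of degree at most $t$ is negative at all of them. By the separating hyperplane theorem, some probability weights $w_i$ on these points match the moments of $N(0,I_k)$ up to degree $t$.

Let $s^2=1/(100\ln(e/\eta_0))$. Draw $\ell$ with these weights and put $Z=\sqrt{1-s^2}\,a_\ell+sG$, where $G\sim N(0,I_k)$. Then $Z$ matches the same moments.

The score $\langle a_i,Z\rangle-k/2$ has mean at least $k/4$ on class $i$ and at most $-k/4$ on every other class. Its standard deviation on each class is at most $1.1s\sqrt k$. So Assumption 1 holds, with failure probability at most $Le^{-k/(40s^2)}\le\eta_0$. Completing the square shows that the density $r$ of $Z$ relative to $N(0,I_k)$ is at most $s^{-k}\max_ie^{|a_i|^2/2}\le(e/s)^k$.

*Hiding it.* Let $U\in\mathbb R^{d\times k}$ have uniformly random orthonormal columns. Let $P_U$ be the law of $UZ+(I-UU^\top)G'$, where $G'\sim N(0,I_d)$. Its density relative to $N(0,I_d)$ is $r_U(x)=r(U^\top x)$. Inner products of functions below are taken in Gaussian $L^2$.

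The function $r-1$ has no Hermite components of degree at most $t$, and $\|r-1\|^2\le(e/s)^k$. Expanding in Hermite polynomials along the singular vectors of $U^\top U'$ gives
$$|\langle r_U-1,r_{U'}-1\rangle|\le(e/s)^k\,\|U^\top U'\|^{t+1}.$$
For independent $U$ and $U'$, each entry of $U^\top U'$ is distributed as a coordinate of a random unit vector. Hence $\mathbb E\|U^\top U'\|^{2t+2}\le(k^2(2t+2)/d)^{t+1}$.

For large $c$, the operator $\mathbb E_U[(r_U-1)\otimes(r_U-1)]$ therefore has Hilbert–Schmidt norm at most $d^{-t/4}$. It follows that for every $\phi\in L^2$,
$$\mathbb E_U\big(\mathbb E_{P_U}\phi-\mathbb E_{N(0,I)}\phi\big)^2\le d^{-t/4}\|\phi\|^2.\tag{9}$$

*The algorithm fails.* Fix the algorithm's random bits and answer each query with its mean under $N(0,I_d)$. By (9), these answers are all valid for $P_U$ except with probability $1/d$ over $U$. They lead to cells $Q_1,\dots,Q_N$ that do not depend on $U$.

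Let $b_j$ and $b_j(U)$ be the means of $X\mathbf 1_{Q_j}(X)$ under $N(0,I_d)$ and $P_U$, and put $\Gamma=\sum_j|U^\top b_j(U)|$. Applying (9) to each coordinate gives
$$\mathbb E\sum_j|b_j(U)-b_j|\le(Nd^{1-t/4})^{1/2}\le1/d.$$
The sum $\sum_j|b_j|$ is at most the expected maximum of $N$ standard Gaussian variables, hence at most $\sqrt{2\ln N}$. Since $\mathbb E|U^\top b_j|\le\sqrt{k/d}\,|b_j|$,
$$\mathbb E\Gamma\le\sqrt{(2k\ln N)/d}+1/d\le\sqrt k/10 .$$

On the other hand, suppose that a classifier $f$ is constant on cells and has error at most $1/10$. Then
$$\Gamma\ge\mathbb E\big\langle Z,\ a_{f(X)}/|a_{f(X)}|\big\rangle\ge\sqrt{1-s^2}\,(0.9\cdot0.9-0.1\cdot1.1)\sqrt k-s\sqrt k\ge\sqrt k/2 .$$
By Markov's inequality, the algorithm succeeds with probability at most $1/d+1/5<1/2$ over $U$. Averaging over its random bits gives a $U$ as required. ∎

## 7 Extensions to the Agnostic Setting

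Algorithm 2 chooses its representatives before it sees any label. Label noise therefore affects only how the cells are named.

**Theorem 5.** *Under the hypotheses of Theorem 1 or Theorem 3, suppose that a query returns a label $y$ with $\Pr(y\ne\ell)\le\nu$, where the noise may depend arbitrarily on $X$. With the same bounds on time and unlabeled data, $O((L\log L+\log(1/\epsilon))/\epsilon^2)$ labels suffice to find $\hat f$ with $\Pr(\hat f(X)\ne y)\le\nu+2\epsilon$, with probability at least $1-2\epsilon$.*

*Proof.* Run Steps 1 and 2 of Algorithm 2. Group the points of $\mathbb R^d$ by the first representative linked to them, which gives at most $L+1$ cells. With probability at least $1-\epsilon$, some labeling of the cells has error at most $\epsilon$ against $\ell$, and so at most $\nu+\epsilon$ against $y$. There are at most $L^{L+1}$ labelings. By Hoeffding's inequality and a union bound, the one with the least error on a fresh labeled sample of the stated size is within $\epsilon$ of the best, with probability at least $1-\epsilon$. ∎

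Theorem 1 also tolerates outliers in the unlabeled data. An arbitrary distribution of weight at most $\eta_0/2$ can be counted as one more class, with separator $h\equiv-1$. Assumption 2 requires nothing of this class, and it adds at most $\eta_0/2$ to the error in Assumption 1.

## 8 Conclusion and Discussion

For Gaussian classes, the choice of output code determines how much work it takes to learn from one label per class. Under one-vs-one separability, the statistical query exponent is at least linear in $L$. Under one-vs-all separability, a logarithmic exponent is achievable for all covariances and weights, and statistical query algorithms cannot do better. Linearity of the separators is essential, since each pancake is cut out by a quadratic threshold.

Our results have two main limitations. The code must have error polynomially small in $\epsilon/L$, and each class must have a Gaussian summand. Without that summand, an affine function can be positive on the data and still vary widely on a single class. We do not know whether Theorem 1 extends to all log-concave classes with a suitable margin. We also do not know whether the margin in Theorem 3 can be dropped for codes of constant relative distance.

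## Appendix for One-Versus-All with Arbitrary Covariances

*Proof of Lemma 2.* There are at most $1/\xi$ heavy classes. The quantities $1/\xi$, $1/\eta$, $R$, $M$ and $\kappa$ are all at most $e^{O(D)}\le d^{O(D)}$.

Polynomial threshold sets of degree $K$ in $2d$ variables have VC dimension at most $(2d+1)^K$, and intersecting them with a fixed set does not increase it. The VC theorem and Hoeffding's inequality therefore give (T1) with failure probability at most $\xi/(4R)$, for $n=d^{O(D)}$. When (T1) holds, $|T_i|\ge\xi^4n/2$ for every heavy $i$.

Let $Q$ be a random polynomial in $(b,u)$ of degree at most $2D$, and let $\bar Q$ be the average of $n'$ independent copies. Bounding the variance of each coefficient gives
$$\mathbb E\|\bar Q-\mathbb EQ\|_1\le(d+2)^{2D}\big(\mathbb E\|Q\|_1^2/n'\big)^{1/2}.\tag{10}$$
The norm $\|\cdot\|_1$ is submultiplicative, and $\|\sigma^D\|_1=d^{D/2}$. For $q\ge1$, the $\ell_1$-norms of the vectors $W$ and $G+Y$ have $L^q$-norms $O(d\sqrt q)$ and $O(d\kappa\sqrt q)$, respectively.

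For (T2), note that $(D-3)!!\ge(\Omega(D))^{(D-2)/2}$. The Cauchy–Schwarz inequality then gives
$$\mathbb E\|F_j\|_1^4\le\frac{O(d\kappa)^8\cdot O(d\sqrt D)^{4(D-2)}}{((D-3)!!)^4}\le d^{O(D)} .$$
Condition on $T_i$, with $|T_i|\ge\xi^4n/2$, and apply (10) to $\sigma^DF_j$ and $F_j^2$. Both expected deviations are at most $d^{O(D)}/\sqrt n$.

For (T3), apply (10) to $Q=\mathbf 1_{\ell=i}\langle u,Z\rangle^K/\Lambda$. Here $\mathbb E\|Q\|_1^2\le M\cdot O(d\kappa\sqrt K)^{2K}/\Lambda^2\le d^{O(D)}$, so the expected deviation is again at most $d^{O(D)}/\sqrt n$. A monomial of degree $K$ in $u$ is a product $ff'$ of two monomials of degree $K/2$, and $\pm ff'\preceq(f^2+f'^2)/2\preceq\sigma^K$. Together with (4), this shows that (T3) holds whenever $\|\bar Q-\mathbb EQ\|_1\le1/2$.

By Markov's inequality and a union bound over the heavy classes, a large enough $n=d^{O(D)}$ makes the additional failure probability from (T2) and (T3) at most $\xi/(4R)$. ∎
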